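# Sharp Anti-Collapse Guarantees for Mean-Anchored Tree Routing: From Soft Mass to Top-K Execution

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-structured mixture-of-experts routers can discourage load imbalance by centering each split on the mean score of its incoming tokens. For linear node maps, log-concave inputs and $E=2^D$ experts, Fu, Javanmard, Bateni and Mirrokni proved that exact centering gives every expert soft routing mass at least $(2\mathrm e)^{-D}$. Their bound does not imply that the expert is ever selected. We first replace it by the optimal bound $\mathrm e^{-D}$ and determine the optimal dependence on anchor error. We then prove a guarantee for deterministic top-$K$ selection. If the scores on an expert's path have standard deviation at least $S$ and the anchors are accurate, its execution probability is at least $1-C\Lambda/S$ times its soft mass, where $C$ is an absolute constant and
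$$
\Lambda=\frac{E\,(1+\ln K)^{1-\ln 2}}{K^{\ln 2}},\qquad 1\le K\le E/2 .
$$
This threshold is optimal up to a constant, including its logarithmic factor: for all large $E$, there are exactly anchored routers with $S\ge c\Lambda$ in which the expert is never selected. The proof uses a sharp first-moment version of Grünbaum's inequality.

## 1 Introduction

A sparse mixture-of-experts (MoE) layer runs only $K$ of its $E$ experts on each token (Shazeer et al., 2017; Fedus et al., 2022), so an expert that is never selected is never trained. The BRANCH-MoE router of Fu et al. (2026) addresses this without a balancing loss. It arranges the experts as leaves of a sigmoid decision tree and anchors each split at the mean score of the arriving tokens. Its central guarantee (their Corollary 4.5) concerns linear scores and log-concave arrival laws. Each child receives at least a fraction
$$
\tfrac12\left(\mathrm e^{-1}-A\delta\right)_+ \tag{1}
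$$
of its parent's mass, where $\delta$ is the absolute anchor error and $A$ bounds the density of the score. With exact anchors, each leaf therefore has soft mass at least $(2\mathrm e)^{-D}$.

**Limitations of the existing guarantee.** First, (1) loses a factor of two per level, and hence a factor of $E$ at the leaves. Second, it controls soft mass only. The optimization theorem of Fu et al. needs a positive probability of *execution* after top-$K$ truncation, and they point out that their mass bound does not supply one.

**Our contributions.** We address both limitations.

1. **Optimal soft mass** (Section 4.1). The best possible replacement for (1) is $x\mathrm e^{-x}$ with $x=(1-\sqrt{2A\delta})_+$. This is at least twice (1). With exact anchors, the leaf bound improves from about $E^{-2.44}$ to the optimal $\mathrm e^{-D}\approx E^{-1.44}$.
2. **Top-$K$ execution** (Sections 4.2 and 4.3). An expert's execution probability is at least nearly its soft mass once the score spread $S$ along its path is large compared with $\Lambda$. With exact anchors, we also obtain the explicit lower bound $\mathrm e^{-D}(1-8E/S)$ for every $K$. Neither bound depends on the input dimension or on the nodes off the path.
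3. **Optimality of the threshold** (Section 4.4). For large $E$ and every $K\le E/2$, a spread of order $\Lambda$ is still compatible with an execution probability of zero.

## 2 Background and Related Work

We begin with the inequality behind (1). A halfspace containing the centroid of a log-concave law has probability at least $1/\mathrm e$ (Grünbaum, 1960; Lovász and Vempala, 2007). Fradelizi et al. (2025) give a short proof from concavity of the log-distribution function, a property we also use. Bertsimas and Vempala (2004) bound the loss linearly when the cut misses the centroid. Letwin and Yaskin (2024) give sharp off-center bounds for convex bodies, measuring the offset by the support function. Our Theorem 4.1 measures it by the maximal density, as (1) does.

Other work asks how much of a quantity other than mass survives a centroid cut. Alonso-Gutiérrez et al. (2025) treat powers of concave functions. For the uniform law on the region under a concave graph, their theorem gives the centered case of our Lemma 4.2 with constant $8/27$. We need arbitrary log-concave laws, for which the constant is $1/4$. Our proof combines the convex bodies of Ball (1988) with a comparison to a triangle, in the manner of Grünbaum. Fradelizi, Gavalakis and Rapaport (2026) determine the entropy loss of one centroid cut on the line. Their min-entropy extremizer has the same flat-then-exponential shape as ours, and their proof pairs the same two elementary first-moment estimates that we use in Proposition 4.3.

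The gap between soft and hard load has also been studied for flat routers. Rastegar (2026) analyzes the soft-to-hard limit through the mass near routing boundaries. Liu et al. (2027) show that the Switch loss can reward unused experts with large soft mass. They also give conditions under which soft balance and confident routing control hard load. The additional difficulty in a tree is that later splits can concentrate a leaf's whole population near an earlier boundary, so confidence must be proved for each leaf separately. We know of no earlier lower bound on top-$K$ execution for anchored trees.

## 3 Setting: Mean-Anchored Tree Routing

The experts are the leaves of a complete binary tree of depth $D$. Internal node $u$ sends token $x$ to the right with probability $\sigma(W_u^\top x-a_u)$, where $\sigma$ is the sigmoid and $a_u$ is the anchor. The *mask* of a leaf is the product of the branch probabilities on its path. The $K$ leaves with the largest masks are executed, with ties broken arbitrarily.

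**Assumption 3.1.** The input $X\sim\mu$ has a log-concave density on its affine support. The router is frozen, no node score is constant on that support, and no dispatch is dropped for capacity.

This assumption is in force throughout. Fix a leaf $v$. For $0\le i<D$, let $z_i(x)$ be the logit at its depth-$i$ ancestor, signed so that $\sigma(z_i)$ is the probability of moving toward $v$.

**Table 1.** Notation along the path to $v$.

| Symbol | Definition |
|---|---|
| $m_k=\prod_{i<k}\sigma(z_i)$ | Mask at depth $k$ |
| $q_k=\mathbb E\,m_k(X)$ | Soft mass at depth $k$; the leaf mass is $q_v=q_D$ |
| $\mathcal D_k=m_k\,\mu/q_k$ | Arrival law at depth $k$ |
| $\delta_i=\lvert\mathbb E_{\mathcal D_i}z_i\rvert$ | Anchor error; the anchor is *exact* if $\delta_i=0$ |
| $S_i,\ A_i$ | Standard deviation (*spread*) and maximal density of $z_i$ under $\mathcal D_i$ |
| $S=\min_i S_i$ | Smallest spread on the path |
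| $\Delta=\sum_i\delta_i/S_i$ | Total relative anchor error |
| $p_v$ | Probability that $v$ is executed |

## 4 Theoretical Analysis

We treat soft mass, routing confidence, execution and optimality in turn. All proofs are in Appendix A.

### 4.1 The optimal routing-mass bound

For $y\ge0$, define
$$
\Psi(y)=x\mathrm e^{-x},\qquad x=\bigl(1-\sqrt{2y}\bigr)_+ .
$$
This function is nonincreasing. Since $(1-r)\mathrm e^{r}\ge1-r^2$ on $[0,1]$,
$$
\Psi(y)\ge \mathrm e^{-1}(1-2y)_+\ge(\mathrm e^{-1}-y)_+ . \tag{2}
$$

**Theorem 4.1 (Optimal soft anti-collapse).** At every node of the path,
$$
q_{i+1}/q_i\ \ge\ \Psi\bigl(\min\{A_i,\tfrac14\}\,\delta_i\bigr). \tag{3}
$$
Consequently, for $0\le k\le D$,
$$
q_v/q_k\ \ge\ \prod_{i=k}^{D-1}\Psi(A_i\delta_i)\ \ge\ \mathrm e^{-(D-k)}(1-2\Delta). \tag{4}
$$
For any $y_0,\dots,y_{D-1}\in[0,\frac12)$, the infimum of $q_v$ over inputs and routers with $A_i\delta_i=y_i$ equals $\prod_i\Psi(y_i)$. In particular, the optimal bound for exact anchors is $q_v\ge\mathrm e^{-D}$.

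Inequality (3) applies to either child and uses only log-concavity of the arrival law at that node. It thus improves (1) under the same hypotheses. It is positive whenever $\delta_i<2$, however large $A_i$ is.

### 4.2 Routing confidence under successive cuts

To pass from mass to execution, we need the mask $m_k$ to be large on a typical token from $\mathcal D_k$. The tokens within a unit logit of the root's boundary can have mass of order $1/S$. Comparing this with $\mathrm e^{-D}$ would require $S\gtrsim E^{1.44}$. We obtain the correct order by tracking a first moment in place of mass.

**Lemma 4.2 (First-moment Grünbaum inequality).** Let $(Y,Z)$ be log-concave, with $Z\ge0$ and with $Y$ of standard deviation $s>0$. Then
$$
\mathbb E[Z\,\mathbf 1\{Y\ge0\}]\ \ge\ \Bigl(\frac14-\frac{15\,|\mathbb EY|}{s}\Bigr)\mathbb EZ .
$$
The constant $1/4$ is attained with $\mathbb EY=0$.

Iterating the lemma shows that $h$ centroid cuts reduce the mean distance to an earlier boundary by a factor of at most $O(2^h)$, in any dimension. For the router this gives the following bound.

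**Proposition 4.3 (Confidence of arriving tokens).** If $\Delta<1/60$, then for $1\le k\le D$,
$$
\beta_k:=\mathbb E_{\mathcal D_k}[1-m_k]\ \le\ \frac{2}{\sqrt{1-60\Delta}}\sum_{j<k}\frac{2^{k-j}}{S_j}.
$$
In particular, $\beta_k\le 8\cdot2^k/S$ when $\Delta\le1/80$.

### 4.3 Expert execution under top-K selection

Put
$$
\ell=1+\ln K,\qquad \Lambda=\Lambda(E,K)=E\,\ell^{\,1-\ln2}K^{-\ln2}.
$$

**Theorem 4.4 (Anti-collapse of executed load).** Suppose $\Delta\le1/80$.

(a) For every $K\ge1$, we have $p_v\ge q_v(1-16E/S)$. With exact anchors,
$$
p_v\ \ge\ q_v\Bigl(1-4\sum_{j<D}\frac{2^{D-j}}{S_j}\Bigr)_+\ \ge\ \mathrm e^{-D}\Bigl(1-\frac{8E}{S}\Bigr).
$$

(b) There is an absolute constant $C$ such that, for $1\le K\le E/2$,
$$
p_v\ \ge\ q_v\Bigl(1-\frac{C\,\Lambda(E,K)}{S}\Bigr).
$$

**Implication for expert optimization.** Under their frozen-router SGD assumptions, Theorem 4.7 of Fu et al. (2026) contracts an expert's initial squared error by $\exp(-p_v\gamma\lambda N)$ after $N$ examples, up to a noise floor. Here $\gamma$ is the step size and $\lambda$ is the strong-convexity constant. That theorem assumes $p_v>0$. If $\Delta\le1/80$ and $S\ge2C\Lambda$, Theorems 4.1 and 4.4 give $p_v\ge\mathrm e^{-D}/3$. The rate then follows from conditions on the mean and variance of $D$ scalar logits.

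### 4.4 Optimality of the execution threshold

Some condition on the spread is needed even in small trees, such as $E=16$ with $K=4$. Let $X$ be uniform on $[-1,1]$ and use exact anchors. Give the root's left child weight $1/\eta$ and every other node weight $\eta$. As $\eta\to0$, every soft leaf mass tends to $1/E$. For each $x\ne0$, however, $E/4$ left leaves have masks tending to $2/E$, while all right leaves have masks tending to $1/E$. For $K\le E/4$, the execution probabilities of half the experts therefore tend to zero.

The next result shows that starvation persists up to the scale $\Lambda$.

**Theorem 4.5 (Matching constructions).**

(a) There is an absolute $D_0$ such that the following holds for $D\ge D_0$ and $1\le K\le E/2$. Some log-concave input on $\mathbb R^{D+1}$ and some exactly anchored linear router have a leaf $v$ with
$$
S\ge2^{-16}\Lambda(E,K)\qquad\text{and}\qquad p_v=0 .
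$$
For $K=1$, every node of the tree can be given spread at least $2^{-16}E$.

(b) For every $D$, $K<E$ and $\varepsilon>0$, some exactly anchored router on a one-dimensional log-concave input has a leaf with $S\ge1/\varepsilon$ and $p_v\le\mathrm e^{-D}+\varepsilon$.

**Interpretation.** In the construction for (a), the nodes below the root steer the population of $v$ to the side of the root's boundary that disfavors $v$. About $\log_2(S/\ell)$ levels bring it within $\ell$ logits of the boundary. Another $\ln(K\ell)$ levels move it to where its mask is below $1/K$. Equating the total with $D$ gives $S\asymp\Lambda$. Theorem 4.4(b) shows that no other choice of splits does this faster by more than a constant number of levels.

**Conclusion and limitations.** Exact mean anchoring guarantees soft mass $\mathrm e^{-D}$, and a path spread of order $\Lambda(E,K)$ is necessary and sufficient, in the worst case, to turn that mass into executed load. The results concern a frozen linear router on log-concave inputs, and do not cover MLP node maps or capacity dropping. The constants $C$ and $D_0$ are not optimized. For $K\ge2$, our construction uses nearly flat gates off the path of $v$. We do not determine whether a smaller threshold suffices when every node of the tree has large spread.

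## A Proofs

We use four standard facts.

- **(F1)** Log-concavity of a law is preserved by independent products, affine images and reweighting by a log-concave function, including conditioning on a convex set. If $\phi$ is convex and $\mu$ is log-concave, then $s\mapsto\mu\{\phi\le s\}$ is log-concave (Prékopa, 1973).
- **(F2)** A real log-concave $Y$ with standard deviation $s>0$ has density at most $1/s$, and $\mathbb P(|Y-\mathbb EY|>\lambda s)\le\mathrm e^{1-\lambda}$ for $\lambda>0$ (Lovász and Vempala, 2007, Section 5).
- **(F3)** A nonnegative log-concave $Z$ satisfies $\mathbb EZ^2\le2(\mathbb EZ)^2$. If it has a density $g$ continuous on $[0,\infty)$, then $g(0)\,\mathbb EZ\le1$ (Borell, 1973).
- **(F4)** If $f$ is a log-concave density with $f(0)>0$, then $\{w:3\int_0^\infty r^2f(rw)\,dr\ge1\}$ is bounded and convex (Ball, 1988; see Brazitikos et al., 2014, Section 2.5, for functions that are not even).

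We also use the usual latent-variable form of a logistic gate. Let $L_0,\dots,L_{D-1}$ be independent with distribution function $\sigma$, and independent of $X$. Set
$$
Y_i=z_i(X)+L_i,\qquad \Omega_k=\{Y_i\ge0\text{ for all }i<k\},\qquad \mathbb P_k=\mathbb P(\,\cdot\mid\Omega_k),
$$
and write $\mathbb E_k$ for expectation under $\mathbb P_k$. Then $\mathbb P(\Omega_k\mid X)=m_k(X)$, so $X$ has law $\mathcal D_k$ under $\mathbb P_k$. By (F1), $(X,L)$ is log-concave under every $\mathbb P_k$.

Under $\mathbb P_i$, the variable $L_i$ is still logistic and independent of $X$. Hence, under $\mathbb P_i$, the variable $Y_i$ has mean $\pm\delta_i$, standard deviation at least $S_i$, and a positive continuous density bounded by $\min\{A_i,\frac14\}$. Also $A_i\le1/S_i$ by (F2).

### Proof of Theorem 4.1

Work under $\mathbb P_i$. Let $a=\min\{A_i,\frac14\}$ and $Y=aY_i$. Then $Y$ has density at most $1$ and mean at least $-a\delta_i$. Put $p=\mathbb P_i(Y\ge0)=q_{i+1}/q_i$. If $p\ge1/\mathrm e$, then (3) holds. Otherwise write $p=x\mathrm e^{-x}$ with $0<x<1$.

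The survival function of $Y$ is log-concave. The tangent to its logarithm at $0$ gives $\mathbb P_i(Y\ge w)\le p\,\mathrm e^{-\lambda w}$ for all $w$, with some $\lambda>0$. The inverse $Q$ of the survival function therefore satisfies
$$
Q(s)\le\lambda^{-1}\ln(p/s),\qquad\text{and in particular}\qquad Q(x)\le-x/\lambda .
$$
The density bound gives $Q(s)\le Q(x)-(s-x)$ for $s\ge x$. Integrating over $(0,x)$ and $(x,1)$ separately,
$$
-a\delta_i\le\int_0^1Q(s)\,ds\le\frac{x(1-x)}{\lambda}-\frac{x(1-x)}{\lambda}-\frac{(1-x)^2}{2}.
$$
Thus $x\ge1-\sqrt{2a\delta_i}$, which proves (3). Inequality (4) follows from (2), the bound $A_i\le1/S_i$, and $\prod(1-b_i)_+\ge1-\sum b_i$ for $b_i\ge0$.

For sharpness, let $x_i=1-\sqrt{2y_i}$. Let the input have independent coordinates $\xi_i$ with the log-concave densities
$$
w\mapsto\min\bigl\{1,\mathrm e^{-(w+x_i^2)/x_i}\bigr\}\,\mathbf 1\{w\ge-x_i^2-(1-x_i)\}.
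$$
Direct integration gives $\mathbb E\xi_i=-y_i$ and $\mathbb P(\xi_i\ge0)=\Psi(y_i)$. Take $z_i=G\xi_i$. By independence, $A_i=1/G$ and $\delta_i=Gy_i$. As $G\to\infty$, we get $q_v=\prod_i\mathbb E\sigma(G\xi_i)\to\prod_i\Psi(y_i)$. ∎

### Proof of Lemma 4.2

We may assume $\mathbb EZ>0$, so that $Z>0$ almost surely. Suppose first that $\mathbb EY=0$.

*Reduction to a planar body.* Add independent Gaussian noise of size $\varepsilon$ to both coordinates, condition on the second being nonnegative, and recenter the first. Both sides of the inequality converge as $\varepsilon\to0$, by dominated convergence. We may therefore assume that $(Y,Z)$ has a log-concave density $f$ that is positive exactly on $\{z\ge0\}$.

Let $B$ be the closure of the convex set in (F4). Its radial function satisfies $\rho(\omega)^3=3\int_0^\infty r^2f(r\omega)\,dr$. In polar coordinates, $\int_B\phi=\int\phi f$ for every locally bounded measurable $\phi$ that is positively homogeneous of degree one.

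Write $B_\pm=B\cap\{\pm y\ge0\}$. Then $\int_{B_+}y=\int_{B_-}|y|$, and we must show that $\int_{B_-}z\le3\int_{B_+}z$. The body $B$ lies in $\{z\ge0\}$ and contains the origin, points with either sign of $y$, and points on the positive $z$-axis. Rescale the two axes so that
$$
B\cap\{y=0\}=\{0\}\times[0,1],\qquad \int_{B_+}y=\int_{B_-}|y|=\frac16 .
$$

*The left part.* A supporting line at $(0,1)$ is not vertical, so $B\subseteq\{z\le1-cy\}$ for some $c$. If $c>0$, then $\frac16\le\int_0^{1/c}y(1-cy)\,dy=\frac1{6c^2}$. Hence $c\le1$ in all cases, and $z\le1+|y|$ on $B_-$. It follows that
$$
\int_{B_-}z=\frac13+\int_{B_-}(z-2|y|)\le\frac13+\int_0^1\!\!\int_{2r}^{1+r}(z-2r)\,dz\,dr=\frac12 .
$$

*The right part.* For $y\ge0$, let $b(y)$ be the length of the vertical section of $B$, and let $\tau(y)=(1-y)_+$. The function $b$ is concave on its support, $b(0)=1$, and $\int_0^\infty y(b-\tau)\,dy=0$.

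By concavity, if $b(y')<\tau(y')$, then $b\le\tau$ on $(y',\infty)$. So, unless $b=\tau$ almost everywhere, there is $y_1>0$ with $b\ge\tau$ before $y_1$ and $b\le\tau$ after it. The function $(b+\tau)/y$ is nonincreasing. If $\kappa$ is its value at $y_1$, then
$$
\int_0^\infty(b^2-\tau^2)\,dy=\int_0^\infty(b-\tau)(b+\tau-\kappa y)\,dy\ge0 .
$$
In either case $\int b^2\ge\frac13$. Each section lies in $[0,\infty)$, so $\int_{B_+}z\ge\frac12\int b^2\ge\frac16$. This proves the centered case.

*Off-center cuts.* The law $\widetilde{\mathbb P}=Z\,\mathbb P/\mathbb EZ$ is log-concave by (F1). Let $\tilde s$ be the standard deviation of $Y$ under it. By Chebyshev's inequality, some interval $I$ of length $4\tilde s$ has $\widetilde{\mathbb P}(Y\in I)\ge\frac34$. By Cauchy–Schwarz, (F3) and (F2),
$$
\tfrac9{16}\le2\,\mathbb P(Y\in I)\le8\tilde s/s .
$$
So $Y$ has density at most $1/\tilde s\le15/s$ under $\widetilde{\mathbb P}$. The centered case gives $\widetilde{\mathbb P}(Y\ge\mathbb EY)\ge\frac14$. Moving the threshold to $0$ costs at most $15|\mathbb EY|/s$.

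For equality, take independent standard exponentials $Z,Z'$ and $Y=Z'-Z$. Then $\mathbb E[Z\mathbf 1\{Y\ge0\}]=\int_0^\infty z\mathrm e^{-2z}dz=\frac14$. ∎

### Proof of Proposition 4.3

Fix $j<k$ and put
$$
M=\mathbb P_j(\Omega_k),\qquad N=\mathbb E_j[Y_j\mathbf 1_{\Omega_k}],\qquad w=\mathbb E_kY_j=N/M .
$$
Under $\mathbb P_j$, the density of $Y_j$ is at most $1/S_j$. Hence $\mathbb E_j|Y_j|\ge S_j/4$, and
$$
\mathbb E_j[Y_j\mathbf 1_{\Omega_{j+1}}]=\tfrac12\bigl(\mathbb E_j|Y_j|+\mathbb E_jY_j\bigr)\ge\frac{S_j}{8}\Bigl(1-\frac{4\delta_j}{S_j}\Bigr).
$$
For $j<i<k$, apply Lemma 4.2 to $(Y_i,Y_j)$ under $\mathbb P_i$. This gives
$$
\mathbb E_j[Y_j\mathbf 1_{\Omega_{i+1}}]\ge\frac14\Bigl(1-\frac{60\delta_i}{S_i}\Bigr)\mathbb E_j[Y_j\mathbf 1_{\Omega_i}].
$$
Multiplying these bounds yields $N\ge\frac12\,4^{j-k}S_j(1-60\Delta)$.

The measure $\mathbb P_j(Y_j\in\cdot\,,\ \Omega_k)$ lives on $[0,\infty)$, has mass $M$, and has density at most $1/S_j$. Its first moment is smallest when it fills $[0,MS_j]$, so $N\ge S_jM^2/2$. Therefore
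$$
w^2=N\cdot\frac N{M^2}\ge\frac{NS_j}2\ge\frac{4^{j-k}S_j^2(1-60\Delta)}{4}. \tag{5}
$$

Under $\mathbb P_k$, the variable $Y_j$ has the continuous log-concave density
$$
g(y)=\mathbb E_{\mathcal D_k}\bigl[\sigma'(y-z_j)/\sigma(z_j)\bigr],\qquad y\ge0 .
$$
Since $\sigma'(-z)=\sigma(z)\sigma(-z)$, fact (F3) gives $\mathbb E_{\mathcal D_k}\sigma(-z_j)=g(0)\le1/w$. Now use (5), sum over $j$, and apply $1-m_k\le\sum_{j<k}\sigma(-z_j)$. ∎

### Proof of Theorem 4.4

The leaf masks sum to one. So $v$ is executed whenever $m_D>1/2$, and also whenever $m_D>1/K$.

**(a)** For $m\in[0,1]$, we have $\mathbf 1\{m>\frac12\}\ge m(2m-1)$. Hence $p_v\ge q_v(1-2\beta_D)$. Apply Proposition 4.3 and Theorem 4.1.

**(b)** For $K<8$, the claim follows from (a). Let $K\ge8$. We may assume $S\ge576\Lambda$, since otherwise the claim is trivial for $C\ge576$. Below, $C_1,C_2$ are absolute constants.

*Step 1: choice of an intermediate depth.* Let $k=D-\lfloor\ln(K\ell)\rfloor$. Since $\ln K\le(D-1)\ln2$ and $\ln\ell\le\ell/\mathrm e$, we have $\ell\le D$ and $1\le k<D$. Also $2^k\le2\Lambda/\ell$. Put $\theta=1/\ell$ and $\kappa=18\beta_k$. By (4) and Proposition 4.3,
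$$
q_k\le2K\ell\,q_v,\qquad \kappa\le\frac{288\Lambda}{\ell S}\le\frac\theta2 . \tag{6}
$$
Let $R=m_D/m_k$. If $m_D\le1/K$ and $R\ge\frac12$, then $m_D\le m_k\le2/K$. Therefore
$$
p_v\ge\mathbb E[m_D\mathbf 1\{m_D>1/K\}]\ge q_v-I_1-I_2, \tag{7}
$$
where
$$
I_1=\mathbb E[m_k\mathbf 1\{m_k\le2/K\}],\qquad I_2=\mathbb E[m_D\mathbf 1\{m_D\le1/K,\ R<\tfrac12\}].
$$

*Step 2: level sets of $m_k$.* The function $-\ln m_k$ is convex, so $H(s)=\mu\{m_k\ge\mathrm e^{-s}\}$ is log-concave by (F1). Markov's inequality gives $H(1)\le\mathrm e\,q_k$ and
$$
H(1)\ge q_k\,\mathcal D_k\{m_k\ge1/\mathrm e\}\ge q_k(1-2\beta_k)\ge q_k/2 .
$$
Since $m(1-m)\ge\frac19$ on $[\mathrm e^{-2},\mathrm e^{-1}]$, we also have $H(2)-H(1)\le9\beta_kq_k$. Thus $H(2)/H(1)\le1+\kappa$. By log-concavity, $H(j+1)/H(j)\le1+\kappa$ for all integers $j\ge1$. Consequently,
$$
\mu\{\mathrm e^{-j-1}\le m_k<\mathrm e^{-j}\}\le\kappa H(j)\le\mathrm e\,q_k\,\kappa\,\mathrm e^{\kappa j}. \tag{8}
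$$
Summing (8) with weights $\mathrm e^{-\theta j}$ and adding $H(1)$ gives
$$
\mathbb E\,m_k^\theta\le\mathrm e\,q_k\Bigl(1+\frac{\kappa}{\theta-\kappa}\Bigr)\le2\mathrm e\,q_k . \tag{9}
$$

*Step 3: the first $k$ gates.* Let $J=\lfloor\ln K\rfloor-1\ge1$. Then $2/K<\mathrm e^{-J}\le\mathrm e^2/K$ and $\kappa J\le\frac12$. By (8) and (6),
$$
I_1\le\mathrm e\,q_k\kappa\sum_{j\ge J}\mathrm e^{-(1-\kappa)j}\le\frac{C_1q_k\kappa}{K}\le\frac{576\,C_1q_v\Lambda}{S}. \tag{10}
$$

*Step 4: the remaining gates.* Fix $i$ with $k\le i<D$. Let $\nu_i$ be the log-concave law proportional to $m_i^\theta\mu$, and let $s$ be the standard deviation of $z_i$ under $\nu_i$. By (4), $d\mathcal D_i/d\nu_i\le1/q_i\le\mathrm e^{D+1}$. The tail bound in (F2) then gives
$$
S_i^2\le\mathbb E_{\mathcal D_i}(z_i-\mathbb E_{\nu_i}z_i)^2\le s^2\int_0^\infty2\lambda\min\{1,\mathrm e^{D+2-\lambda}\}\,d\lambda\le(5Ds)^2 .
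$$
So $z_i$ has density at most $5D/S$ under $\nu_i$. We have $m_D\le m_i\sigma(z_i)$, $m_i\le m_k$, and $\int_{\mathbb R}\sigma(z)^\theta\sigma(-z)\,dz=1/\theta=\ell$. Together with (9), these give
$$
\mathbb E[m_D^\theta\,\sigma(-z_i)]\le\mathbb E[m_i^\theta]\cdot\frac{5D\ell}{S}\le\frac{10\,\mathrm e\,q_kD\ell}{S}.
$$
On the event defining $I_2$, we have $m_D\le K^{\theta-1}m_D^\theta\le(\mathrm e/K)\,m_D^\theta$ and $1\le2(1-R)\le2\sum_{i\ge k}\sigma(-z_i)$. Hence, by (6),
$$
I_2\le\frac{20\,\mathrm e^2q_kD^2\ell}{KS}\le\frac{40\,\mathrm e^2q_vD^4}{S}\le\frac{C_2q_v\Lambda}{S}, \tag{11}
$$
where the last step uses $\Lambda\ge2^{(1-\ln2)D}$. Substituting (10) and (11) into (7) proves (b). ∎

### Proof of Theorem 4.5

A *hard cut* along a linear form $g$ conditions the current law on the event that $g$ is at least its current mean. Hard cuts are limits of exactly anchored gates in the following sense. Fix nonconstant forms $g_i$ at consecutive nodes of a path, and use the logits $G(g_i-\mathbb E_{\mathcal D_i}g_i)$. Let the gain $G$ tend to infinity. By induction on depth and dominated convergence, the thresholds $\mathbb E_{\mathcal D_i}g_i$ and the variances of $g_i$ under $\mathcal D_i$ converge to those of the hard cuts. The limiting variances are positive, so the spreads of these gates tend to infinity.

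**(a)** Put
$$
t=\ln K+7,\qquad T=t+1,\qquad S_0=T\,2^{D-T-\ln T-8}=2^{-16}E\,T^{1-\ln2}K^{-\ln2}.
$$
Then $S_0\ge2^{-16}\Lambda$. Since $T\le D\ln2+8$, we also have $S_0\ge T$ once $D\ge D_0$.

Let $X=(\xi_0,\dots,\xi_{D-1},U)$ have independent coordinates, with each $\xi_i$ standard exponential and $U$ uniform on $[0,1]$. The root logit is $z=S_0(\xi_0-1)$, which has spread $S_0$. We first describe the rest of the path to $v$ using hard cuts.

Say that a law has *tilt* $\theta>0$ if the density of $z$ on $[-t,\infty)$ is proportional to $\sigma(z)\mathrm e^{-\theta z}$. The law $\mathcal D_1$ has tilt $1/S_0$. Under any law with tilt $\theta$, the mean $\bar z$ of $z$ satisfies
$$
\bar z\le1/\theta+1 . \tag{12}
$$
Indeed, conditioning on $z\ge0$ can only raise the mean, and so can reweighting by the increasing function $1-\mathrm e^{-2z}$. The resulting density is proportional to $(1-\mathrm e^{-z})\mathrm e^{-\theta z}$ and has mean $1/\theta+1/(1+\theta)$.

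*Stage 1: raising the tilt to $1/2$.* Suppose the tilt at depth $i$ is $\theta<\frac12$. Cut along $\xi_i-\alpha z$, where
$$
\alpha=\min\Bigl\{\frac1{1/\theta+T},\ \frac12-\theta\Bigr\}.
$$
The coordinate $\xi_i$ has not been used before. Given $z$, the cut is therefore passed with probability $\min\{1,\mathrm e^{-1+\alpha(\bar z-z)}\}$. By (12), the exponent is nonpositive for $z\ge-t$. The new tilt is thus $\theta+\alpha$.

Until the tilt reaches $\frac12$, the quantity $\varphi=T\theta$ follows the recursion $\varphi'=\varphi+\varphi/(1+\varphi)$, starting from $T/S_0$. We count the steps this recursion needs to reach $T/2$. First,
$$
\frac1{\varphi'}=\frac1{2\varphi}+\frac1{2(2+\varphi)}\le\frac1{2\varphi}+\frac14,
$$
so $\varphi\ge1$ after at most $\log_2(S_0/T)+2$ steps. After $j$ further steps, $\varphi\ge1+j/2$, and the next step increases $\varphi+\ln\varphi$ by
$$
\frac{\varphi}{1+\varphi}+\ln\Bigl(1+\frac1{1+\varphi}\Bigr)\ge1-\frac1{2(1+\varphi)^2}\ge1-\frac2{(j+4)^2}.
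$$
The deficits sum to less than $1$, so $\varphi+\ln\varphi\ge j$ after $j$ further steps. Stage 1 therefore uses at most $\log_2(S_0/T)+T/2+\ln T+3$ nodes.

*Stage 2: crossing the root's boundary.* At every remaining node of the path, cut along $-z$. This keeps $\{z\le c_j\}$ for decreasing thresholds $c_1>c_2>\cdots$, with $c_1\le3$ by (12). Put $r_j=c_j+t$.

Suppose $r_j\ge4$. Then $c_{j+1}$ is at most the conditional mean of $z$ on $[-t,c_j]$, where the density is proportional to $\mathrm e^{z/2}\sigma(-z)$. Removing the decreasing factor $\sigma(-z)$ raises this mean. Hence
$$
r_{j+1}\le r_j-2+h(r_j),\qquad h(r)=\frac r{\mathrm e^{r/2}-1}.
$$
The function $h$ is decreasing, with $h(4)<1$ and $\sum_{n\ge4}h(n)<3$. So the values $r_j\ge4$ are at least $1$ apart, and their errors $h(r_j)$ total less than $3$. As long as $r_1,\dots,r_j\ge4$, this gives $r_{j+1}<t+6-2j$. The threshold therefore falls below $4-t$ within $\lceil t/2\rceil+2\le T/2+3$ cuts.

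The root and the two stages need at most $\log_2(S_0/T)+T+\ln T+7=D-1$ nodes to reach this point, so the path is long enough.

Now replace the hard cuts by exactly anchored gates of finite gain $G\ge1$. For large $G$, all their spreads exceed $S_0$, and the last logit is $G(c-z)$ with $c<4-t$. For every token,
$$
\frac{m_D}{\sigma(-z)}\le\mathrm e^{z}\min\{1,\mathrm e^{G(c-z)}\}\le\mathrm e^{c}<\frac1{20K}. \tag{13}
$$

*The competing leaves.* The root's other subtree receives mask $\sigma(-z)$, and $U$ is uniform under its arrival law. Let $\rho=\lceil\log_2K\rceil\le D-1$.

On the first $D-1-\rho$ levels of this subtree, use exactly anchored gates on $U$ with gain $G'$. As $G'\to\infty$, their thresholds converge to distinct multiples of $2^{-(D-1)}$. For large $G'$, each $U\in[0,1]$ is thus within $2^{-D-1}$ of at most one threshold. Following the more probable child through these levels retains a fraction at least $\frac12\sigma(2^{-D-1}G')^D$ of the mask. For large $G'$, this is at least $\frac13$.

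On the last $\rho$ levels, use exactly anchored gates on $U$ with a gain $\eta>0$ so small that $\sigma(-\eta)^\rho\ge2^{-\rho-1}$. Every token in the support then has $2^\rho\ge K$ leaves in this subtree with mask at least
$$
\frac{\sigma(-z)}{6\cdot2^\rho}>\frac{\sigma(-z)}{12K}.
$$
By (13), all of them outrank $v$. Hence $p_v=0$.

The nodes not yet specified affect neither comparison. Give them exactly anchored gates on $U$, choosing the gains from the top down so that each spread is at least $S_0$. When $K=1$, we have $\rho=0$, and for large $G'$ every node of the tree has spread at least $S_0$.

**(b)** Let $X$ be standard exponential, and use exactly anchored gates along the form $x$ at every node of the path. By memorylessness, the hard-cut thresholds are $1,2,\dots,D$. Choose the gain of the first $D-1$ gates so large that their spreads exceed $1/\varepsilon$ and the last threshold $c$ satisfies $\mathrm e^{-c}<\mathrm e^{-D}+\varepsilon$. Fix arbitrary exactly anchored gates off the path.

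Now let the gain of the last gate tend to infinity. This leaves $c$ unchanged and sends the last spread to infinity. For each $x<c$, the mask of $v$ tends to zero while every other leaf mask has a positive limit. Since $K<E$, the leaf $v$ is eventually not selected at $x$. By dominated convergence, $\limsup p_v\le\mathbb P(X\ge c)=\mathrm e^{-c}<\mathrm e^{-D}+\varepsilon$. ∎
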